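# Which Ranking Scoring Functions Are Maximum Likelihood Estimators?

Claude

*Autonomous unpublished manuscript*

## Abstract

A preference function (PF) aggregates rankings into one or more rankings. Conitzer, Rognlie and Xia proved that a neutral PF is a maximum likelihood estimator (MLE) if and only if it is a simple ranking scoring function (SRSF). We determine how far this equivalence extends beyond neutrality, for i.i.d. noise models in which every vote has positive probability. Fix any group of permutations of the alternatives, and fix the outcomes of the one-vote profiles. We show that the equivalence holds for the PFs with these symmetries and outcomes if and only if either all the outcomes are complete ties, or a certain linear system has a unique solution and that solution is positive. The neutral theorem is the case of the full group. Another case is that every SRSF that reproduces the ranking of a lone voter is an MLE, with no symmetry at all. We also characterize the MLEs among all PFs by a system of polynomial conditions when the scores are integers, and by its real-exponent version in general. Finally, we show that deciding whether an explicit integer score table defines an MLE is complete for the existential theory of the reals. This remains true when every ranking is the sole winner for some profile of at most two votes, whereas with one vote in place of two the answer is always yes.

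## 1 Introduction

Suppose that several judges rank the same alternatives and that their rankings, the *votes*, must be merged. A rule for doing so is a *preference function (PF)*. When the judges are all trying to perceive one true ranking, it is natural to model their errors and to return the rankings under which the votes are most likely. A PF that arises in this way is a *maximum likelihood estimator (MLE)*. The approach goes back to Condorcet [2], whose error model leads to Kemeny's rule, as Young [12] showed. Conitzer and Sandholm [4] asked which familiar rules are MLEs for some model with independent, identically distributed votes.

Conitzer, Rognlie and Xia [3] answered this question for all *neutral* PFs, those that treat the alternatives symmetrically. A neutral PF is an MLE exactly when it is a *simple ranking scoring function (SRSF)*: each vote $v$ gives each ranking $r$ a score $s(v,r)$, and the highest total wins. They also observed that the equivalence fails without neutrality, since a constant rule is an SRSF but not an MLE. Yet many rules are not neutral. Some comparisons may carry more weight than others, or ties may be broken by a fixed order.

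The obstacle is normalization. One would like the probability of $v$ given $r$ to be proportional to $e^{s(v,r)}$, but the sum $\sum_v e^{s(v,r)}$ may depend on $r$. Neutrality removes this dependence. Pivato [7], working with arbitrary sets of outcomes and signals, showed that scoring rules correspond to maximum a posteriori estimators, where the prior can absorb the normalizing constants. His maximum likelihood version calls for scores whose normalizing constants are equal. Elkind, Faliszewski and Slinko [5] gave conditions under which likelihood-based and distance-based explanations of a rule coincide. To our knowledge, it has not been determined which non-neutral SRSFs can be normalized. The question is delicate because one PF can have many essentially different score functions.

In this paper, we classify PFs by a group $\Gamma$ of symmetries and by their outcomes on one-vote profiles. Theorem 1 says exactly for which of these classes MLEs and SRSFs coincide. The criterion is a square linear system. It holds automatically when $\Gamma$ is the full group, which gives the theorem of [3]. It also holds for every PF that returns a lone voter's ranking, which covers all Kemeny rules with positive weights on pairs. When the criterion fails, we construct an SRSF in the class that has no noise model.

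For an individual SRSF, Proposition 1 describes all of its noise models. Theorem 2 shows that deciding whether one exists is complete for the existential theory of the reals, $\exists\mathbb R$. So, unless $\mathrm P=\exists\mathbb R$, no polynomial-time test covers all SRSFs, even when the whole score table is given as input.

Several of our tools come from elsewhere. The sufficiency half of Theorem 1 adapts the argument that a finite metric space has a positive *weighting* at large scales; see Leinster [6]. Section 3 uses the classical description of convex liftings by conditions on adjacent cells (see Aurenhammer [1]) and the rigidity of polytopes with triangular two-dimensional faces (see Shephard [9]). The reduction in Section 6 starts from a normal form of the kind used by Shor [10].

## 2 Definitions

Let $A$ be a set of $m\ge2$ alternatives, let $L$ be the set of linear orders on $A$, and let $n=m!$. A *profile* is a nonzero vector $V\in\mathbb N^L$ that counts the votes of each kind. A PF assigns a nonempty set $f(V)\subseteq L$ to each profile; thus our PFs are anonymous. We write $e_v$ for the profile consisting of the single vote $v$, and $e_S=\sum_{v\in S}e_v$. For $x\in\mathbb R^L$ and $S\subseteq L$, we write $x(S)=\sum_{v\in S}x(v)$. A vector is *positive* if all its entries are.

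**Definition 1** *A PF $f$ is an* SRSF *if there is a* score function $s:L\times L\to\mathbb R$ *with $f(V)=\arg\max_r V\cdot s_r$ for all $V$, where $s_r=s(\cdot,r)$.*

**Definition 2** *A* noise model *$P$ gives a positive probability vector $P_r=P(\cdot\mid r)$ on $L$ for each $r\in L$. It is a noise model* for $f$ *if $f(V)=\arg\max_r\prod_vP(v\mid r)^{V(v)}$ for all $V$. A PF is an* MLE *if it has a noise model.*

Every MLE is an SRSF, with score function $\log P$. Positivity is implicit in the theorem of [3], and it is needed there. The model $P(r\mid r)=1$ would select $v$ on $e_v$, but all rankings on both $e_v+e_{v'}$ and $2e_v+e_{v'}$ for $v'\ne v$. No SRSF does this.

Let $\Gamma$ be a group of permutations of $A$. It acts on $L$, and only the identity fixes any ranking. A PF is *$\Gamma$-neutral* if $f(\pi V)=\pi f(V)$ for all $\pi\in\Gamma$. Neutrality is the case where $\Gamma$ contains all permutations, and the trivial group imposes no condition.

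**Definition 3** *A* table *is a map $\varphi$ from $L$ to nonempty subsets of $L$. The table of $f$ is $\varphi(v)=f(e_v)$. A table is* $\Gamma$-neutral *if $\varphi(\pi v)=\pi\varphi(v)$ for all $v$ and all $\pi\in\Gamma$. It is* trivial *if $\varphi(v)=L$ for all $v$. A PF is* faithful *if $f(e_v)=\{v\}$ for all $v$.*

**Definition 4** *A $\Gamma$-neutral table $\varphi$ is* $\Gamma$-even *if exactly one $\Gamma$-invariant function $w:L\to\mathbb R$ satisfies*
$$\sum_{v\,:\,r\in\varphi(v)}w(v)=1\qquad\text{for all }r\in L,$$
*and this $w$ is positive.*

Let $W$ be the space of $\Gamma$-invariant functions on $L$. Define $K:W\to W$ by letting $(Kw)(r)$ be the sum above. Then $\varphi$ is $\Gamma$-even exactly when $K$ is invertible and $K^{-1}\mathbf 1$ is positive.

## 3 The noise models of a given SRSF

Fix a score function $s$. The *winners* at a real vector $p\ge0$ are the rankings that maximize $p\cdot s_r$. The *cell* $C_r$ is the closed convex cone of all $p\ge0$ at which $r$ wins. We call $s$ *full* if every cell has nonempty interior. Rankings $r,r'$ are *twins* if $s_r=s_{r'}$. At an interior point of $C_r$, the winners are exactly the twins of $r$.

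Let $Q$ be the convex hull of the vectors $s_r$, and let $F_p$ be the face of $Q$ that maximizes the inner product with $p$. If $s$ is full, then every $s_r$ is a vertex of $Q$, and the vertices of $F_p$ are the score vectors of the winners at $p$. In this case, call $r,r'$ *adjacent* if $F_p$ is an edge with endpoints $s_r,s_{r'}$ for some positive $p$. By perturbing $p$, one sees that every edge of any $F_p$ with $p$ positive joins adjacent rankings.

**Lemma 1** *Let $s$ be full, let $p$ be interior to $C_r$, and let $r'\in L$. There is a sequence $r=r_0,\dots,r_k=r'$ in which, for each $i$, either $r_i,r_{i+1}$ are twins, or they are adjacent and $p\cdot s_{r_i}>p\cdot s_{r_{i+1}}$.*

**Proof:** The vectors $q$ with $\dim F_q\ge2$ lie in finitely many subspaces of codimension 2, and $p$ is not such a vector. So for almost every $p'$ interior to $C_{r'}$, the segment from $p$ to $p'$ contains no such $q$. Along this segment, the maximizing vertex changes finitely often, each time across an edge. The old score minus the new score is an affine function on the segment. It is positive just before the change and zero at the change, so it is positive at $p$. ∎

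**Proposition 1** *Let $f$ be an SRSF with score function $s$. A noise model $P$ is a noise model for $f$ if and only if $s$ is full, $P_r=P_{r'}$ for all twins $r,r'$, and for all adjacent $r,r'$ there is $\lambda_{rr'}>0$ with*
$$\log P_r-\log P_{r'}=\lambda_{rr'}(s_r-s_{r'}).\tag{1}$$

**Proof:** Let $C'_r$ denote the cells of the score function $\log P$.

Suppose that $P$ is a noise model for $f$. By Gibbs' inequality, $P_r\cdot\log P_r>P_r\cdot\log P_{r'}$ whenever $P_{r'}\ne P_r$. Hence $P_r$ is an interior point of $C'_r$. The cones $C_r$ and $C'_r$ have the same rational points, and a closed convex set with nonempty interior is the closure of its rational points. So $C'_r\subseteq C_r$. Then $C_r$ has nonempty interior too, and $C_r=C'_r$.

For twins, $\log P_r-\log P_{r'}$ is orthogonal to all of $C_r$, so it is zero. For adjacent rankings, it is orthogonal to $C_r\cap C_{r'}$, which contains a relatively open part of the hyperplane $(s_r-s_{r'})^\perp$. This gives (1) for some real $\lambda_{rr'}$. Evaluating at an interior point of $C_r$ shows that $\lambda_{rr'}\ge0$, and $C_r\ne C_{r'}$ rules out zero.

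Conversely, suppose that the conditions hold. Sum (1) along the sequences of Lemma 1. This shows that at an interior point of $C_r$, the winners under $\log P$ are exactly the twins of $r$. Thus $C_r\subseteq C'_r$. The interiors of the cells of $s$ form a dense open subset of the orthant, and every point of $C'_r$ in this subset lies in $C_r$. Since $C'_r$ is convex with nonempty interior, it follows that $C'_r\subseteq C_r$. ∎

Since every MLE is an SRSF, this characterizes the MLEs among all PFs. The next lemma limits the freedom in the numbers $\lambda_{rr'}$.

**Lemma 2** *Let $P$ be a noise model for the SRSF defined by $s$, and let $p$ be positive. If every two-dimensional face of $F_p$ is a triangle, then $\lambda_{rr'}$ is the same on all edges of $F_p$.*

**Proof:** Summing (1) around a triangle gives a linear relation among its three edge vectors. Up to scale, the only such relation is that they sum to zero, so the three coefficients agree. Any two edges of a polytope are linked by a chain of edges in which consecutive members share a two-dimensional face. This is because the graphs of the polytope and of its vertex figures are connected. ∎

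## 4 Equivalence of MLEs and SRSFs without neutrality

We first show that evenness is sufficient. Adding a constant to all the scores given by one vote does not change the PF, and neither does multiplying all scores by a positive number. We use both operations to equalize the normalizing constants.

**Lemma 3** *A $\Gamma$-neutral SRSF whose table is $\Gamma$-even is an MLE.*

**Proof:** Let $s$ be a score function for $f$. For each $\pi\in\Gamma$, the function $s(\pi v,\pi r)$ also defines $f$, and hence so does the sum of these functions. (This averaging step is from [3].) So we may assume that $s$ is $\Gamma$-invariant. After subtracting $\max_r s(v,r)$ from the scores of each vote $v$, we have $s(v,r)\le0$, with equality exactly when $r\in\varphi(v)$.

For $\lambda>0$, define $K_\lambda:W\to W$ by
$$(K_\lambda w)(r)=\sum_vw(v)e^{\lambda s(v,r)}.$$
As $\lambda\to\infty$, we have $K_\lambda\to K$. Hence for large $\lambda$, the map $K_\lambda$ is invertible and $w_\lambda=K_\lambda^{-1}\mathbf 1$ is positive. Then
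$$P(v\mid r)=w_\lambda(v)e^{\lambda s(v,r)}\tag{2}$$
is a noise model. The log-likelihood of $V$ given $r$ is $\lambda V\cdot s_r$ plus a term independent of $r$, so $P$ is a noise model for $f$. ∎

For necessity, we need an obstruction to normalization, and we need a PF whose score function is so constrained that the obstruction cannot be avoided. We begin with the obstruction.

**Lemma 4** *If a $\Gamma$-neutral table $\varphi$ is not $\Gamma$-even, there is a nonzero $a\in W$ with $a(L)=0$ and $a(\varphi(v))\ge0$ for all $v$.*

**Proof:** Suppose that there is no such $a$. The adjoint of $K$ is given by $(K^*a)(v)=a(\varphi(v))$. Let $W_0=\{a\in W:a(L)=0\}$. Stiemke's theorem [11] says that a subspace of $\mathbb R^L$ containing no nonzero nonnegative vector is orthogonal to some positive vector. Apply it to $K^*W_0$ and average over $\Gamma$. We obtain a positive $w\in W$ such that $Kw$ is orthogonal to $W_0$. So $Kw$ is a positive constant, and we may scale $w$ so that $Kw=\mathbf 1$.

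If $a\in W$ and $K^*a=0$, then $a(L)=Kw\cdot a=0$, so $a=0$ by our supposition. Thus $K$ is invertible and $\varphi$ is $\Gamma$-even, a contradiction. ∎

Our PF will have scores that are as generic as $\Gamma$ allows. Symmetry forces some scores to be equal, and the next lemma shows that these coincidences are harmless. Call a matrix *generic* if its distinct nonzero entries are algebraically independent over $\mathbb Q$ and no nonzero value occurs twice in one row or in one column.

**Lemma 5** *Let $M$ be a generic $3\times4$ matrix of rank 3. Suppose that $M\alpha=0$ for a vector $\alpha$ with no zero entry. Then $\sum_i\alpha_i\ne0$.*

**Proof:** The hypotheses give three facts:

- every row has at least two nonzero entries;
- no column is zero;
- no two rows have the same two-element support, since they would be proportional.

Suppose that $\sum_i\alpha_i=0$. Then the determinant $D$ of $M$ with a row of ones appended is zero. It is therefore the zero polynomial in the nonzero values of $M$, which we regard as variables. Consider a variable $z$.

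If $z$ occurs three times, the coefficient of $z^3$ in $D$ is $\pm1$, which is impossible.

Suppose that $z$ occurs once, in column $i$. Let $x,y$ be the other two rows with column $i$ deleted; both are nonzero. The coefficient of $z$ is $\pm E$, where $E=\det(\mathbf 1,x,y)$, so $E$ is the zero polynomial. No variable occurs in both $x$ and $y$, since its square would have coefficient $\pm1$ in $E$. Take a variable of $x$, in column $k$. Its coefficient in $E$ is, up to sign, the difference of the two entries of $y$ outside column $k$. These entries must therefore both be zero. So $y$ is supported on $\{k\}$, and by the same argument so is $x$. The two rows then both have support $\{i,k\}$, which is impossible.

So $z$ occurs exactly twice, say in columns $i$ and $j$. The coefficient of $z^2$ is, up to sign, the difference of the two entries outside these columns in the row that does not contain $z$. Hence:

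($*$) the row not containing $z$ has support exactly $\{i,j\}$.

Call a row *short* if it has two nonzero entries. Every column contains a variable. By ($*$), every column therefore has at least two nonzero entries, and it meets the support of a short row. So $M$ has at least eight nonzero entries and at least two short rows. It follows that one row has four nonzero entries, and that the other two are short with disjoint supports. A variable of the long row also occurs in a short row, say in column $j$. By ($*$), the other short row has a nonzero entry in column $j$ too. This is a contradiction. ∎

**Lemma 6** *Let $c$ be a generic $L\times L$ matrix with entries in $\{0\}\cup(1,2)$. Suppose that each row $c(v,\cdot)$ contains a zero and that no column $c_r=c(\cdot,r)$ is zero. Then every noise model for the SRSF with $s=-c$ has the form $P(v\mid r)=w(v)e^{-\lambda c(v,r)}$, with $\lambda>0$ and $w$ positive.*

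**Proof:** Let $P$ be such a noise model. By Proposition 1, $s$ is full. By genericity, distinct rankings are not twins. We call $p\cdot c_r$ the *cost* of $r$ at $p$.

*Step 1: for positive $p$, all two-dimensional faces of $F_p$ are triangles.* Otherwise, four vertices $s_{r_1},\dots,s_{r_4}$ of $F_p$ are coplanar. Then $\sum_i\alpha_ic_{r_i}=0$ for some nonzero $\alpha$ with $\sum_i\alpha_i=0$. No $\alpha_i$ is zero, since no three vertices are collinear. The four rankings have the same positive cost at $p$, so their plane misses the origin. The four columns thus have rank 3. Choosing three independent rows contradicts Lemma 5.

Let $\Delta$ be the closed probability simplex in $\mathbb R^L$. Let $Z$ be the set of positive $p\in\Delta$ with at least two winners. For $p\in Z$, Lemma 2 shows that the edges of $F_p$ have a common coefficient $\Lambda(p)$. For $p'$ near $p$, the face $F_{p'}$ is a face of $F_p$. So $\Lambda$ is locally constant on $Z$.

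*Step 2: $\Delta\setminus C_r$ is connected for every $r$.* This set is the union of the convex sets $\{p\in\Delta:p\cdot c_{r'}<p\cdot c_r\}$. Each nonempty one contains a vertex $e_u$ of $\Delta$, and then $c(u,r)>0$. So it suffices to connect any two vertices $e_u,e_{u'}$ with $c(u,r),c(u',r)>0$. At a point of the segment between them, $r$ costs more than 1. One of the two votes has weight at least $1/2$, and a ranking that costs nothing for this vote costs less than 1 in total. Hence the segment avoids $C_r$.

*Step 3: $C_r\cap Z$ is connected.* Fix $q\in\Delta$ interior to $C_r$. Map each $p\in\Delta\setminus C_r$ to the last point of $C_r$ on the segment from $q$ to $p$. This map is continuous. Its values are positive and have at least two winners. Every point of $C_r\cap Z$ is a value, as we see by extending the segment from $q$ slightly beyond that point. So $C_r\cap Z$ is a continuous image of a connected set.

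Thus $\Lambda$ is constant on $C_r\cap Z$, and $\lambda_{rr'}$ is the same for all $r'$ adjacent to $r$. The adjacency graph is connected by Lemma 1, so all the coefficients equal one number $\lambda$. By (1), the vector $\log P_r+\lambda c_r$ does not depend on $r$. ∎

We can now prove the main result.

**Theorem 1** *Let $\Gamma$ be any group of permutations of $A$, and let $\varphi$ be any $\Gamma$-neutral table. The following are equivalent.*

*(a) A $\Gamma$-neutral PF with table $\varphi$ is an MLE if and only if it is an SRSF.*

*(b) The table $\varphi$ is trivial or $\Gamma$-even.*

**Proof:** Assume (b). Every MLE is an SRSF. An SRSF with trivial table always returns $L$, so it is the MLE for uniform noise. The even case is Lemma 3.

Now assume that $\varphi$ is neither trivial nor $\Gamma$-even. We construct a $\Gamma$-neutral SRSF with table $\varphi$ that is not an MLE.

First suppose that some $r_0$ belongs to every $\varphi(v)$. Let $s(v,r)$ be 1 if $r\in\varphi(v)$ and 0 otherwise. A noise model for this SRSF would have $P(v\mid r_0)\ge P(v\mid r)$ for all $v,r$. Both sides sum to 1 over $v$, so equality would hold throughout. Then $\varphi$ would be trivial.

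So suppose that every ranking is missing from some $\varphi(v)$. Take $a$ from Lemma 4. Set $c(v,r)=0$ for $r\in\varphi(v)$. Give each $\Gamma$-orbit of the remaining pairs $(v,r)$ its own value of $c$, choosing these values algebraically independent and such that
$$c(v,r)\in(1,\tfrac32)\ \text{ if }a(r)\ge0,\qquad c(v,r)\in(\tfrac32,2)\ \text{ if }a(r)<0.$$
Only the identity fixes a ranking, so an orbit meets each row and each column at most once. Hence $c$ satisfies the hypotheses of Lemma 6. The SRSF with $s=-c$ is $\Gamma$-neutral and has table $\varphi$.

Suppose that it has a noise model. By Lemma 6, $P(v\mid r)=w(v)e^{-\lambda c(v,r)}$. Put $\theta=e^{-3\lambda/2}<1$. For $r\notin\varphi(v)$, we have $a(r)e^{-\lambda c(v,r)}\ge a(r)\theta$, with strict inequality if $a(r)\ne0$. Using $a(L)=0$, we obtain for every $v$
$$\sum_ra(r)e^{-\lambda c(v,r)}\ \ge\ (1-\theta)\,a(\varphi(v))\ \ge\ 0.$$
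Some ranking has $a(r)\ne0$, and it is missing from some $\varphi(v)$. For that $v$ the first inequality is strict. Multiplying by $w(v)$ and summing over $v$ gives
$$0<\sum_ra(r)\sum_vP(v\mid r)=a(L)=0,$$
a contradiction. ∎

## 5 Examples of MLEs

We now give some classes to which Theorem 1 applies.

**Proposition 2** *Let $f$ be $\Gamma$-neutral, and suppose that $f(e_v)$ is contained in the orbit $\Gamma v$ for every $v$. Then $f$ is an MLE if and only if it is an SRSF.*

**Proof:** For $w\in W$, we have $(Kw)(r)=k_rw(r)$, where $k_r=|\{v:r\in\varphi(v)\}|$. The number $k_r$ is constant on each orbit. It is positive because $\varphi(r)$ is a nonempty subset of $\Gamma r$. So the table is $\Gamma$-even. ∎

For the full group the hypothesis on $f(e_v)$ is vacuous, and we recover the theorem of [3]. For the trivial group it says that $f$ is faithful. In between are rules that divide the alternatives into categories and are symmetric within each category. One example is the variant of Kemeny's rule that counts only disagreements on pairs from different categories.

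In the faithful case we can say more.

**Proposition 3** *For any PF $f$, the following are equivalent.*

*(a) $f$ is a faithful SRSF.*

*(b) $f$ has a noise model with $P(r\mid r)>1/2$ for all $r$.*

*(c) For every $\epsilon>0$, $f$ has a noise model with $P(r\mid r)>1-\epsilon$ for all $r$.*

**Proof:** Under (a), take $\Gamma$ trivial in Lemma 3. Then $K$ is the identity, so (2) gives $P(r\mid r)=w_\lambda(r)\to1$. This proves (c), which implies (b). Under (b), we have $P(v\mid v)>1/2>P(v\mid r)$ for $r\ne v$, which gives (a). ∎

For example, give each pair $\{a,b\}$ of alternatives a weight $\omega_{ab}>0$. Let $d(v,r)$ be the total weight of the pairs on which $v$ and $r$ disagree. The *weighted Kemeny* PF minimizes the sum of these distances. The direct approach to normalization fails for this PF. With three alternatives and $\omega_{ab}\ne\omega_{ac}$, the sum $\sum_ve^{-\lambda d(v,r)}$ differs between $a\succ b\succ c$ and $a\succ c\succ b$ for every $\lambda>0$. But the PF is faithful, so it is an MLE. The same holds for the PF that minimizes total distance in any metric on $L$.

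An *extended ranking scoring function (ERSF)* applies finitely many score functions in turn, each breaking the ties left by the previous ones. For every $N$, an ERSF agrees with some SRSF on all profiles of at most $N$ votes [3, Proposition 3]. That SRSF has the same table, so Proposition 3 above gives the following.

**Corollary 1** *For every $N\ge1$, a faithful ERSF agrees with an MLE on all profiles of at most $N$ votes.*

This covers the Kemeny and Borda PFs with ties broken by a fixed order on $L$. These PFs always return a single ranking, which no neutral PF does on the profile $e_L$.

## 6 The complexity of recognizing MLEs

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations and inequalities has a real solution. It contains NP, and the problem remains complete for equations alone [8].

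If every ranking is the sole winner for some one-vote profile, then for the trivial group $K$ is a permutation matrix. So an SRSF with this property is always an MLE. Allowing two votes changes the answer completely.

**Theorem 2** *Given all $(m!)^2$ values of an integer score function, it is $\exists\mathbb R$-complete to decide whether the resulting SRSF is an MLE. This holds even if all scores lie in $\{-4,\dots,3\}$ and every ranking is the sole winner for some profile of at most two votes.*

**Proof:** *Membership.* Twins are found by comparing columns, and fullness and adjacency are decided by linear programming. With $t_{rr'}=e^{\lambda_{rr'}}$, condition (1) becomes
$$P(v\mid r)=t_{rr'}^{\,s(v,r)-s(v,r')}P(v\mid r'),\qquad t_{rr'}>1.$$
Clearing negative powers and using repeated squaring, we turn Proposition 1 into a polynomial system of polynomial size.

*A normal form.* Consider systems in positive real unknowns $y_1,\dots,y_k$ whose equations have the forms
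$$y_i=1,\qquad y_i+y_j=y_l,\qquad y_iy_j=y_l,$$
with $i,j,l$ distinct. Their solvability is $\exists\mathbb R$-hard. Indeed, given polynomial equations, write each unknown as a difference of two positive ones. Move negative terms to the other side, add 1 to both sides, and evaluate both sides one operation at a time. Copies and equalities are expressed as multiplications by 1.

Put $y_i=x(i)/x(0)$, with $x$ positive. Each equation then takes the form $x(S)/x(T)=x(S')/x(T')$, with $\emptyset\ne T\subseteq S$ and $\emptyset\ne T'\subseteq S'$:

| equation | $S$ | $T$ | $S'$ | $T'$ |
|---|---|---|---|---|
| $y_i=1$ | $\{0,i\}$ | $\{0\}$ | $\{0,i\}$ | $\{i\}$ |
| $y_i+y_j=y_l$ | $\{0,i,j\}$ | $\{0\}$ | $\{0,l\}$ | $\{0\}$ |
| $y_iy_j=y_l$ | $\{i,l\}$ | $\{i\}$ | $\{0,j\}$ | $\{0\}$ |

For each equation, introduce two new positive unknowns with indices $d,d'$. Replace the equation by the two *links*
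$$\frac{x(S)}{x(d)}=\frac{x(T)}{x(d')},\qquad \frac{x(S')}{x(d)}=\frac{x(T')}{x(d')}.$$
The new system has the same solutions $y$. Call the common value of the two sides of a link its *ratio*. In any solution, we can make all ratios as large as we like by shrinking each pair $x(d),x(d')$ by a common factor.

*The SRSF.* Choose the least $m\ge3$ such that there are at most $n/3-1$ links and at most $2n/3-1$ unknowns. Then $n=m!$ is polynomial in the size of the system. Repeat links and add unused unknowns until both bounds are attained.

Divide the $n$ output rankings into one ranking $o$ and $n/3+1$ *blocks*. Each link gets a block $g=\{r_{g0},r_{g1},r_{g2}\}$, and there are two further blocks $g=\{r_{g0}\}$. Divide the $n$ possible votes into one *special* vote $u_g$ for each block and $2n/3-1$ *ordinary* votes. We identify the ordinary votes with the indices of the unknowns.

Set $s_o=0$. For each block $g$, set
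$$s(v,r_{g0})=\begin{cases}3&\text{if }v=u_g,\\-4&\text{if $v$ is another special vote},\\-2&\text{if $v$ is ordinary}.\end{cases}$$
If $g$ belongs to the link $x(S)/x(d)=x(T)/x(d')$, also set
$$s_{r_{g1}}=s_{r_{g0}}+e_d-e_S,\qquad s_{r_{g2}}=s_{r_{g0}}+e_{d'}-e_T.$$

If $r,r'$ lie in different blocks, every entry of $s_r+s_{r'}$ is negative. So at any nonzero $p\ge0$, at most one block contains a ranking with nonnegative score. In particular, rankings from different blocks never win together.

The ranking $o$ is the sole winner for a single ordinary vote. In a one-element block, $r_{g0}$ is the sole winner for $e_{u_g}$. In a three-element block, $r_{g0}$, $r_{g1}$ and $r_{g2}$ are the sole winners for $e_{u_g}+e_v$ with $v\in T$, $v=d$ and $v=d'$, respectively. This proves the restrictions in the theorem. It also shows that $s$ is full and that distinct rankings are not twins.

*Its noise models.* For a three-element block $g$, choose a positive $p$ with $p(d)=p(S)$ and $p(d')=p(T)$. Adjust $p(u_g)>0$ so that $p\cdot s_{r_{g0}}=0$. The winners at $p$ are $o$ and the three members of $g$. Their score vectors are affinely independent, as the coordinates $u_g,d,d'$ show. So $F_p$ is a tetrahedron, and by Lemma 2 its six edges share one coefficient in any noise model for this SRSF. In the same way, $o$ is adjacent to the member of each one-element block. There are no other adjacent pairs.

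By Proposition 1, the noise models for this SRSF are therefore exactly the noise models of the form
$$P(v\mid o)=x(v),\qquad P(v\mid r)=x(v)\,t_g^{\,s(v,r)}\quad(r\in g),$$
with $x$ positive and all $t_g>1$. Let $X$ and $U$ be the total $x$-weights of the ordinary and the special votes. The distributions $P_o$ and $P_{r_{g0}}$ have the same total mass if and only if
$$t_g^3\,x(u_g)+t_g^{-4}\big(U-x(u_g)\big)+t_g^{-2}X=U+X.\tag{3}$$
The masses of $P_{r_{g1}}$ and $P_{r_{g0}}$ differ by $t_g^{-2}(t_g-1)\big(x(d)-x(S)/t_g\big)$, and similarly for $P_{r_{g2}}$. So the three masses in a three-element block agree if and only if
$$\frac{x(S)}{x(d)}=t_g=\frac{x(T)}{x(d')}.\tag{4}$$

By (4), every noise model for the SRSF gives a solution of the system.

Conversely, take a solution in which all ratios are at least $n$, scaled so that $X=1$. Define $t_g$ by (4), and put $t_g=n$ for the one-element blocks. Equation (3) now reads $x(u_g)=\alpha_g+\beta_gU$, where
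$$\alpha_g=\frac{1-t_g^{-2}}{t_g^3-t_g^{-4}}>0,\qquad 0<\beta_g=\frac{1-t_g^{-4}}{t_g^3-t_g^{-4}}<n^{-3}.$$
Since $\sum_g\beta_g<1$, these equations have a positive solution, with $U=\sum_g\alpha_g/(1-\sum_g\beta_g)$. Dividing $x$ by $1+U$ preserves (3) and (4) and makes every mass equal to 1. So the SRSF is an MLE if and only if the system is solvable. ∎

The proof shows that the ratios $P(i\mid o)/P(0\mid o)$, for $1\le i\le k$, range exactly over the solutions $y$ of the system. This has a further consequence.

**Corollary 2** *For every positive real algebraic number $\xi$, there are a set of alternatives, an MLE $f$ with a score function taking values in $\{-4,\dots,3\}$, and rankings $v,v',o$ such that every noise model for $f$ has $P(v\mid o)/P(v'\mid o)=\xi$.*

**Proof:** Specify $y_1=\xi$ by its minimal polynomial and two strict rational bounds. Write the bounds as equations with positive slack unknowns. Bring the system to normal form, keeping $y_1$ as an unknown, and apply the construction. ∎

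In particular, an MLE with small integer scores may have no noise model with rational probabilities.

## 7 Conclusions

We have determined, for every group of symmetries and every compatible choice of one-vote outcomes, whether MLEs and SRSFs coincide. Neutrality is one way to meet the resulting criterion, and faithfulness is another. Outside the classes that meet it, some SRSFs may still be MLEs. Proposition 1 identifies them, and Theorem 2 shows that recognizing them is $\exists\mathbb R$-complete in general.

Our results concern the relation between scores and likelihoods, and they do not address the axiomatic conjectures in [3]. A natural next step is to study particular PFs that are neither neutral nor faithful, such as plurality rankings in which different alternatives receive different numbers of points for a first place.

## References

[1] Franz Aurenhammer. A criterion for the affine equivalence of cell complexes in $R^d$ and convex polyhedra in $R^{d+1}$. *Discrete & Computational Geometry*, 2:49–64, 1987.

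[2] Marquis de Condorcet. *Essai sur l'application de l'analyse à la probabilité des décisions rendues à la pluralité des voix*. Paris, 1785.

[3] Vincent Conitzer, Matthew Rognlie, and Lirong Xia. Preference functions that score rankings and maximum likelihood estimation. In *Proceedings of IJCAI*, 2009. Numbering refers to the version that uses the term "extended ranking scoring function".

[4] Vincent Conitzer and Tuomas Sandholm. Common voting rules as maximum likelihood estimators. In *Proceedings of UAI*, pages 145–152, 2005.

[5] Edith Elkind, Piotr Faliszewski, and Arkadii Slinko. Good rationalizations of voting rules. In *Proceedings of AAAI*, 2010.

[6] Tom Leinster. The magnitude of metric spaces. *Documenta Mathematica*, 18:857–905, 2013.

[7] Marcus Pivato. Voting rules as statistical estimators. *Social Choice and Welfare*, 40:581–630, 2013.

[8] Marcus Schaefer and Daniel Štefankovič. Fixed points, Nash equilibria, and the existential theory of the reals. *Theory of Computing Systems*, 60:172–193, 2017.

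[9] Geoffrey C. Shephard. Decomposable convex polyhedra. *Mathematika*, 10:89–95, 1963.

[10] Peter W. Shor. Stretchability of pseudolines is NP-hard. In *Applied Geometry and Discrete Mathematics: The Victor Klee Festschrift*, pages 531–554. AMS, 1991.

[11] Erich Stiemke. Über positive Lösungen homogener linearer Gleichungen. *Mathematische Annalen*, 76:340–342, 1915.

[12] H. Peyton Young. Optimal voting rules. *Journal of Economic Perspectives*, 9(1):51–64, 1995.
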